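# Spectral Alignment Is the Exact Threshold for Generalisation of SGD with Changing Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalisation error of multipass preconditioned SGD on smooth, strongly convex losses when the preconditioner is refreshed during training. Vary, Farghly, Kuzborskij and Rebeschini (2026) introduced a spectral alignment condition under which a preconditioned step contracts in the geometry of the loss. For a fixed preconditioner, violating it does not change the rate in the sample size $n$. We show that for changing preconditioners it is the exact boundary between generalisation and memorisation.

Below the threshold, the error is $O(d_{\rm eff}/n)$ at all times, where $d_{\rm eff}$ is the effective dimension, and its dependence on the alignment constant cannot be improved. Above the threshold, by any margin, the worst-case error at a small constant step size $\eta$ is $\Theta(d_{\rm eff}(1+\eta\min\{t,n\})/n)$ after a short burn-in. For $t\ge n$ this does not vanish as $n$ grows. Our example starts within the noise floor of the optimum and uses two data-independent preconditioners, selected at regular intervals by a fair coin. Its error persists at all later times and survives tail averaging. Either preconditioner used alone gives the $1/n$ rate.

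## 1. INTRODUCTION

A learner receives a sample $S=(z_1,\dots,z_n)$ drawn i.i.d. from a distribution $\mathrm Q$. For a loss $\ell$, the population risk, the empirical risk and the *generalisation error* of an output $\hat x$ are
$$
f(x)=\mathbb E_{z\sim \mathrm Q}\,\ell(x,z),\qquad f_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i),\qquad \operatorname{gen}(\hat x)=\mathbb E[f(\hat x)-f_S(\hat x)].
$$
We consider multipass preconditioned SGD (PSGD),
$$
x_{t+1}=x_t-\eta_tP_t\nabla\ell(x_t,z_{i_t}),\qquad i_t\sim\mathrm{Unif}\{1,\dots,n\}\ \text{independently}. \tag{1}
$$
Every loss has curvature between $\alpha H$ and $\beta H$ for a matrix $H\succ0$, and the gradient covariance is at most $\Sigma$. The *effective dimension* is $d_{\rm eff}=\operatorname{tr}(H^{-1}\Sigma)$.

Strong convexity makes ordinary SGD forget old perturbations, which gives an $O(1/n)$ generalisation bound however long it runs (Hardt et al., 2016). Vary et al. (2026) develop an on-average stability theory for a fixed preconditioner $P_t=P$, with bounds in terms of $H$, $\Sigma$ and $P$. Central to it is the *spectral alignment* condition
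$$
\kappa(PH)<\rho_\ell^2,\qquad \rho_\ell=\frac{\sqrt{\kappa_\ell}+1}{\sqrt{\kappa_\ell}-1},\qquad \kappa_\ell=\beta/\alpha,
$$
under which they prove that each step contracts in $\|\cdot\|_H$. They also show that any fixed $P$ contracts in $\|\cdot\|_{P^{-1}}$. From that perspective, $\rho_\ell^2$ could be a by-product of the choice of norm.

Practical methods, however, refresh their preconditioner from time to time. The $P^{-1}$ argument then breaks down, while the $H$ argument remains valid. We therefore ask: *once the preconditioner may change, can the alignment condition be weakened?* We show that the threshold cannot be raised at all, even for preconditioners that never see the data.

### 1.1 Our contributions

1. For every $\kappa>\rho_\ell^2$, we construct smooth, strongly convex losses on which PSGD with $\kappa(P_tH)\le\kappa$ permanently memorises a constant fraction of its sample (Theorem 6).
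2. We determine the worst-case generalisation error on both sides of the threshold, with matching dependence on $n$, $\eta$, $t$ and $d_{\rm eff}$ (Corollary 7).
3. We show that the alignment constant of Vary et al. gives the true rate at which the error blows up as the threshold is approached (Propositions 4 and 8).

**The phase transition.** At a small constant step size, for runs started near the optimum and after a burn-in of order $\eta^{-1}\log(1/\eta)$ steps, the worst-case error is
$$
\operatorname{gen}(x_t)\asymp
\begin{cases}
d_{\rm eff}/n, & \kappa<\rho_\ell^2,\\[2pt]
d_{\rm eff}\,\big(1+\eta\min\{t,n\}\big)/n, & \kappa>\rho_\ell^2.
\end{cases}
$$
In the second case the error grows like $\eta t/n$ during the first pass, as it can without strong convexity. It then remains a constant fraction of the noise floor $\eta d_{\rm eff}$. Severe ill-conditioning is not needed: $\kappa=\kappa_\ell=6$ is above the threshold.

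**Scope.** The lower bounds concern generalisation error and stability. They do not worsen the $O(d_{\rm eff}(\eta+1/n))$ bound on excess risk, and they do not contradict results for a fixed preconditioner. The hard instance depends on $n$ and $\eta$, and our constants deteriorate near the threshold. We make no claim about particular adaptive methods such as Adam. The boundary case $\kappa=\rho_\ell^2$ is settled only when the initial point is unrestricted.

**Notation and terminology.** We write $\|x\|_H^2=x^\top Hx$, $|\cdot|$ for the Euclidean norm, and $\kappa(\cdot)$ for the ratio of extreme eigenvalues. For $q\in[0,1)$, put $\bar q=\sqrt{1-q^2}$. The minimiser of $f$ is $x^*$. Replacing $z_i$ by an independent copy $z'$, with all other randomness unchanged, turns $\hat x$ into $\hat x^{(i)}$. The on-average parameter stability is $\varepsilon^2_{\rm pstab}(\hat x)=\frac1n\sum_i\mathbb E\|\hat x-\hat x^{(i)}\|_H^2$.

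## 2. Proof Sketch and Technical Challenges

### 2.1 Instability from two stable updates

Above the threshold there are a preconditioner $P$, an admissible Hessian $G$ and a direction $e$ with $\langle e,PGe\rangle_H<0$. The update $I-\eta PG$ briefly expands $e$ before turning it away. Switching between $(P,G)$ and its mirror image cancels the turning and keeps the expansion.

This requires the Hessian to switch together with the preconditioner, although the loss has no access to $t$ or $P_t$. A coordinate started far from its optimum can serve as a clock. But a clock cannot follow a random schedule, and strong convexity makes it run down.

### 2.2 Reading the preconditioner from the sampling noise

The size of the SGD fluctuations depends on the preconditioner. In a high-dimensional block of coordinates, their squared norm concentrates around an exponential moving average of past learning rates. A linear combination of such averages, over blocks with different curvatures, recovers the *current* learning rate. The loss uses this *sensor* to select its Hessian in another block, the *amplifier*. The sensor is driven by sampling noise, so it never runs down.

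### 2.3 From instability to permanent memory

At step $m$, the support of the sensor is the set $A$ of examples drawn so far. The loss then gives the amplifier a tiny push along a code vector $w_A$. The instability enlarges this push to the scale of the noise floor. At that scale, the loss is lower on the examples in $A$.

Over an unbounded horizon the sensor fails infinitely often, and a failure could move the amplifier into a decaying direction. We prevent this with a cone that is invariant *whatever the sensor reports*. A maximal ergodic inequality then controls all past failures at once.

## 3. Preliminaries

An *instance* is a loss on a Euclidean space and a distribution satisfying the following assumptions of Vary et al. (2026), where $0<\alpha<\beta$.

**Assumption 1.** Every $\ell(\cdot,z)$ is $\alpha$-strongly convex and $\beta$-smooth with respect to $\|\cdot\|_H$.

**Assumption 2.** $\operatorname{Cov}_z(\nabla\ell(x,z))\preceq\Sigma$ for every $x$.

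We allow singular $\Sigma$, since an arbitrarily small multiple of $H$ can be added to it.

**Normalisation.** We scale the loss so that $\alpha=1-k$ and $\beta=1+k$, where $k=(\kappa_\ell-1)/(\kappa_\ell+1)$. In proofs we change variables so that $H=I$. Assumption 1 then says that $x\mapsto\nabla\ell(x,z)-x$ is $k$-Lipschitz.

**Definition 3 (Schedules and warm starts).** Let $\kappa\ge1$ and $p=(\kappa-1)/(\kappa+1)$. A *$\kappa$-schedule* is a sequence of symmetric matrices, possibly random but independent of the data and the indices, with
$$
(1-p)H^{-1}\preceq P_t\preceq(1+p)H^{-1}. \tag{2}
$$
For a constant step size $\eta$, a deterministic $x_0$ is a *warm start* if $\|x_0-x^*\|_H^2\le\eta d_{\rm eff}$.

Any $P\succ0$ with $\kappa(PH)\le\kappa$ satisfies (2) after multiplication by a scalar.

**Spectral alignment.** Since $(\rho_\ell^2-1)/(\rho_\ell^2+1)=\bar k$,
$$
\kappa<\rho_\ell^2\iff p^2+k^2<1\iff(\sqrt\kappa-1)(\sqrt{\kappa_\ell}-1)<2 .
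$$
In this case we put
$$
r=\bar k(\bar k-p)=2(1-p)\,C_{\ell,P}\,\frac{\alpha\beta}{\alpha+\beta},\qquad C_{\ell,P}=\frac{\rho_\ell^2-\kappa}{\rho_\ell^2-1}.
$$
These are the contraction rate and the alignment constant of Vary et al.

## 4. Generalisation bounds of PSGD via on-average stability

**Proposition 4 (Aligned schedules).** *Let $\kappa<\rho_\ell^2$, $n\ge80/r$ and $\eta_t\le(1-p/\bar k)/4$. For every instance, $\kappa$-schedule, initial point and $t$,*
$$
|\operatorname{gen}(x_t)|\le\frac{64\,d_{\rm eff}}{r\,n}.
$$

The proof, in Appendix B.1, adapts the argument of Vary et al. Conditioning on the indices removes the term of order $\sqrt{\eta/n}$ that their bounds give at a constant step size.

Applying the proposition with $P^{-1}$ in place of $H$, and $\kappa=1$, shows that every *fixed* $P$ satisfying (2) has error $O(d_{\rm eff}/n)$ for small steps and large $n$, whether or not it is aligned. For changing preconditioners without alignment, we only have the following bound.

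**Proposition 5 (Arbitrary schedules).** *There are $C,\eta_0>0$, depending only on $(\kappa,\kappa_\ell)$, such that for every instance, $\kappa$-schedule, constant step size $\eta\le\eta_0$ and warm start,*
$$
|\operatorname{gen}(x_t)|\le C\,d_{\rm eff}\,\frac{1+\eta\min\{t,n\}}{n}.
$$

The proof, in Appendix B.2, uses only that the iterate stays within the noise floor and has touched at most $t$ examples. Above the threshold, this crude bound is nevertheless attained.

## 5. Lower bounds on the generalisation error

Given matrices $P^+,P^-$ and an integer $L$, a *switching schedule* is $P_t=P^{\sigma_t}$, where the sign $\sigma_t$ is constant on each block $lL\le t<(l+1)L$. The block signs either alternate or are independent fair coins.

**Theorem 6 (Memorisation above the threshold).** *Let $\kappa>\rho_\ell^2$. For every sufficiently small $h>0$ there are $c_*,C_*,\eta_*>0$, depending only on $(\kappa,\kappa_\ell,h)$, with the following property.*

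*Let $\eta\le\eta_*$, $n\ge C_*/\eta$ and $1\le m\le n$. There are an instance of dimension at most $C_*n^3$, a warm start, and two matrices $P^\pm$ satisfying (2), such that PSGD with step size $\eta$ and either switching schedule with $L=\lceil h/\eta\rceil$ satisfies*
$$
\min\big\{\operatorname{gen}(x_t),\ \varepsilon_{\rm pstab}^2(x_t)\big\}\ \ge\ c_*\,\eta\,d_{\rm eff}\,\frac mn
\qquad\text{for all } t\ge t_0:=C_*\Big(m+\frac{\log(1/\eta)}{\eta}\Big).
$$
*The same bound holds for every deterministic convex combination of finitely many such iterates.*

The proof is in Appendix D. With $m=n$, a single instance has error of order $\eta d_{\rm eff}$ at all times after a constant number of passes. Its squared parameter stability is larger by a factor of order $n$ than the bound $O(d_{\rm eff}(\eta/n+1/n^2))$ of Vary et al. for a fixed preconditioner.

Two positive definite matrices can be diagonalised by one congruence, and the setting is invariant under linear changes of variables. So, with a non-diagonal $H$, both $P^\pm$ may be taken diagonal. Switching between two vectors of coordinate-wise learning rates is enough.

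**Corollary 7 (Phase transition).** *Let $\mathcal G(n,\eta,t)$ be the supremum of $\operatorname{gen}(x_t)/d_{\rm eff}$ over instances, $\kappa$-schedules and warm starts. If $\kappa\ne\rho_\ell^2$, there are $C,\eta_0>0$ such that for $\eta\le\eta_0$, $n\ge C$ and $t\ge C\eta^{-1}\log(1/\eta)$,*
$$
\mathcal G(n,\eta,t)\asymp
\begin{cases}
1/n,&\kappa<\rho_\ell^2,\\
(1+\eta\min\{t,n\})/n,&\kappa>\rho_\ell^2.
\end{cases}
$$
*All constants depend only on $(\kappa,\kappa_\ell)$.*

**Sharpness of the alignment constant.** Proposition 4 allows any initial point. In that generality, a simpler example shows that the factor $1/r$ is needed, for constant and decaying step sizes alike.

**Proposition 8 (Unrestricted initial points).** *Let $\eta_s\in(0,1/4]$ and $\lambda_k=\bar p\bar k(pk-\bar p\bar k)$. For all $n,t\ge1$, the supremum of $\operatorname{gen}(x_t)/d_{\rm eff}$ over three-dimensional instances, $\kappa$-schedules and initial points is at least*
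$$
\frac{\bar p^2}{n}\sum_{s<t}\eta_s\prod_{s<j<t}(1+\lambda_k\eta_j).
$$
*If $\sum_s\eta_s=\infty$, this tends to infinity with $t$ when $\kappa\ge\rho_\ell^2$. When $\kappa<\rho_\ell^2$, its limit is at least $k^2/(2rn)$.*

The proof is in Appendix C. For $\kappa_\ell\ge2$ we have $k\ge1/3$, so Propositions 4 and 8 match up to an absolute constant.

## Appendix A. Additional related work

**Algorithmic stability.** The closest work is Vary et al. (2026). Their algorithmic lower bounds concern the excess risk of single-pass PSGD on quadratics, and do not address the necessity of alignment. On-average parameter stability is due to Lei and Ying (2020). Kozachkov et al. (2022) derive generalisation from contraction in a Riemannian metric, which covers fixed preconditioners. Zhang et al. (2023) prove excess risk lower bounds of order $\eta t/n$ without strong convexity. An and Huo (2026) study a different question about changing preconditioners, namely asymptotic normality of the averaged iterate.

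**Instability.** The inequality $(\sqrt\kappa-1)(\sqrt{\kappa_\ell}-1)<2$ is the classical criterion for positivity of a Jordan product (Strang, 1962; Nicholson, 1979). It is also classical that switching between stable systems can be unstable (Liberzon, 2003). Exponential sensitivity to perturbations is known for accelerated gradient descent (Attia and Koren, 2021) and mirror descent (Vansover-Hager et al., 2026). The latter construction uses a clock coordinate, as does our Proposition 8. Theorem 6 goes further by producing a generalisation error that persists indefinitely under strong convexity.

**Encoding the sample.** Nearly orthogonal code vectors were used by Feldman (2016) against empirical risk minimisation. Schliserman et al. (2024), Livni (2024) and Vansover-Hager et al. (2025) make gradient methods overfit on nonsmooth convex losses. From this line of work we borrow the idea of recording the sample in the iterate and then moving along a code vector. Approximation by a bank of stable linear filters is standard in systems theory (Boyd and Chua, 1985).

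## Appendix B. Proofs for stability results

Write $d=d_{\rm eff}$ and $\tilde\ell=\ell-f$. The gradient of $\tilde\ell(\cdot,z)$ is $2k$-Lipschitz, and $\mathbb E_z|\nabla\tilde\ell(x,z)|^2\le d$ for all $x$. By conditioning, we may take the schedule to be deterministic.

### B.1 Proof of Proposition 4

We first recall the co-coercivity argument of Vary et al. Let $u=x-y$ and $w=\nabla\ell(x,z)-\nabla\ell(y,z)$. From $|w-u|\le k|u|$ we get $2\langle u,w\rangle\ge\bar k^2|u|^2+|w|^2$. Since $\|P_t-I\|\le p$,
$$
2\langle u,P_tw\rangle\ge2\langle u,w\rangle-2p|u||w|\ge(1-p/\bar k)(\bar k^2|u|^2+|w|^2).
$$
As $\|P_t\|\le2$, the step size condition gives $|u-\eta_tP_tw|^2\le(1-\eta_tr)|u|^2$.

Fix $i$ and let $y_t=x_t^{(i)}$. Let $\Delta_t$ be the $L^2$ norm of $x_t-y_t$ conditionally on the index sequence. It is a function of $i_0,\dots,i_{t-1}$. When $i_t=i$, the two updates differ additionally by $\eta_tP_t$ times
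$$
\nabla\ell(y_t,z_i)-\nabla\ell(y_t,z')=\nabla\tilde\ell(y_t,z_i)-\nabla\tilde\ell(x_t,z')+\big[\nabla\tilde\ell(x_t,z')-\nabla\tilde\ell(y_t,z')\big].
$$
Given the indices, $y_t$ is independent of $z_i$ and $x_t$ is independent of $z'$. So this vector has conditional $L^2$ norm at most $2\sqrt d+2\Delta_t$. Therefore
$$
\Delta_{t+1}\le(1-\eta_tr/2)\Delta_t+4\eta_t\mathbf 1\{i_t=i\}(\sqrt d+\Delta_t).
$$
Squaring and using $\eta_t\le1/4$,
$$
\Delta_{t+1}^2\le(1-\eta_tr/2)\Delta_t^2+\eta_t\mathbf 1\{i_t=i\}(12d+20\Delta_t^2).
$$
The indicator is independent of $\Delta_t$ and has mean $1/n\le r/80$. Induction gives $\mathbb E\Delta_t\le16\sqrt d/(rn)$ and $\mathbb E\Delta_t^2\le48d/(rn)$.

By symmetry, $\operatorname{gen}(x_t)=\mathbb E[\tilde\ell(x_t,z')-\tilde\ell(y_t,z')]$. Expanding around $x_t$ and applying the conditional Cauchy–Schwarz inequality yields
$$
|\operatorname{gen}(x_t)|\le\sqrt d\,\mathbb E\Delta_t+\mathbb E\Delta_t^2\le64d/(rn).\qquad\blacksquare
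$$

### B.2 Proof of Proposition 5

Let $V_t=\mathbb E|x_t-x^*|^2$ and $\mathcal E_t=\mathbb E[f_S(x_t)-\min f_S]$. The minimiser of $f_S$ lies within $|\nabla f_S(x^*)|/\alpha$ of $x^*$. Hence
$$
V_t\le\frac{4\mathcal E_t}{\alpha}+\frac{2d}{\alpha^2n},\qquad \mathcal E_0\le2\eta d+\frac{2d}{\alpha^2n}.
$$
Smoothness, strong convexity and $\mathbb E|\nabla\ell(x_t,z_{i_t})|^2\le2d+8V_t$ give
$$
\mathcal E_{t+1}\le(1-2\alpha(1-p)\eta)\mathcal E_t+4\eta^2(2d+8V_t).
$$
For small $\eta$ the right side is at most $(1-\alpha(1-p)\eta)\mathcal E_t+C\eta^2d$. Thus $V_t\le Cd(\eta+1/n)$.

Let $I$ be the set of indices used before step $t$, so $|I|\le T:=\min\{t,n\}$. Given the indices, unused examples are independent of $x_t$. Hence $\operatorname{gen}(x_t)=-\frac1n\mathbb E\sum_{i\in I}\tilde\ell(x_t,z_i)$.

Expand each summand around $x^*$. The constant terms have mean zero, the gradients $\nabla\tilde\ell(x^*,z_i)$ are independent and centred, and each remainder is at most $|x_t-x^*|^2$ in absolute value. So
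$$
n|\operatorname{gen}(x_t)|\le\sqrt{TdV_t}+TV_t\le d+2TV_t\le Cd(1+\eta T).\qquad\blacksquare
$$

## Appendix C. Lemmata and proofs for switched curvature

For $q\in[0,1)$ and $\phi\in[-1,1]$, define
$$
G_q(\phi)=\begin{pmatrix}1-q^2&\phi q\bar q\\ \phi q\bar q&1+q^2\end{pmatrix}.
$$
The matrix $G_q(\phi)-I$ is traceless, with norm $(q^4+\phi^2q^2\bar q^2)^{1/2}\le q$. We use $G_p(\sigma)$, $\sigma=\pm1$, as a preconditioner and $G_q(-\phi)$ as a Hessian. Their product is
$$
M(\sigma,\phi)=\begin{pmatrix}\bar p^2\bar q^2-\sigma\phi\, p\bar pq\bar q&\sigma p\bar p(1+q^2)-\phi\bar p^2q\bar q\\ \sigma p\bar p\bar q^2-\phi(1+p^2)q\bar q&(1+p^2)(1+q^2)-\sigma\phi\, p\bar pq\bar q\end{pmatrix}. \tag{3}
$$
The first row of $M(\sigma,\sigma)$ is $(-\lambda_q,\ \sigma\nu)$, where
$$
\lambda_q=\bar p\bar q(pq-\bar p\bar q),\qquad \nu=p\bar p(1+q^2)-\bar p^2q\bar q .
$$
Note that $\lambda_q$ has the sign of $p^2+q^2-1$.

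Fix a smooth nonincreasing function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A $2\times2$ matrix acts blockwise on $v=(v^1,v^2)\in\mathbb R^D\times\mathbb R^D$.

**Lemma 9 (A switchable Hessian).** *Let $\Psi$ be a smooth function with values in $[-1,1]$ whose gradient and Hessian have norm at most $C_\Psi\ge1$. Let $\varepsilon\in(0,1)$, $0<R'\le\varepsilon/C_\Psi$ and $R=R'e^{-1/\varepsilon}$. Define*
$$
\chi(v)=\omega\big(1+\varepsilon\log(|v|/R)\big),\qquad \phi=\Psi(u)\chi(v),\qquad F(u,v)=\tfrac12\langle v,G_q(-\phi)v\rangle ,
$$
*with $\chi(0)=1$. For an absolute constant $C$,*
$$
\big\|\nabla^2F-\operatorname{diag}(0,G_q(-\phi))\big\|\le C\varepsilon,\qquad \nabla_vF=G_q(-\phi)v+\iota v,\qquad\nabla_uF=\iota'\nabla\Psi(u),
$$
*where the scalars satisfy $|\iota|\le C\varepsilon$ and $|\iota'|\le R'^2$. If $|v|\le R$, then $\chi=1$ and $\iota=0$.*

*Proof.* We have
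$$
F=\tfrac12\bar q^2|v^1|^2+\tfrac12(1+q^2)|v^2|^2-q\bar q\,\Psi(u)\chi(v)\langle v^1,v^2\rangle .
$$
The function $\chi$ is radial, equals $1$ for $|v|\le R$, and vanishes for $|v|\ge R'$. It satisfies $|\nabla\chi|\le C\varepsilon/|v|$ and $\|\nabla^2\chi\|\le C\varepsilon/|v|^2$. This gives the gradient formulae. It also bounds the errors in the $vv$, $uv$ and $uu$ blocks of the Hessian by $C\varepsilon$, $CC_\Psi R'$ and $C_\Psi R'^2$ respectively. $\blacksquare$

### C.1 Proof of Proposition 8

Fix $q<k$. Define $\zeta_s=(a_s,b_s)$ by $\zeta_0=0$ and
$$
\zeta_{s+1}=\zeta_s-\eta_sM(\sigma_s,\sigma_s)\zeta_s+\eta_sG_p(\sigma_s)e_1,
$$
choosing $\sigma_s$ so that $\sigma_s\nu b_s\le0$. Then $a_{s+1}\ge(1+\lambda_q\eta_s)a_s+\bar p^2\eta_s$, and $1+\lambda_q\eta_s>0$.

The numbers $\theta_s=\prod_{j<s}(1-\eta_j)$ are distinct. Choose a smooth, compactly supported $\Psi:\mathbb R\to[-1,1]$ equal to $\sigma_s$ near $\theta_s$ for every $s<t$. With $F$ from Lemma 9 and $D=1$, set
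$$
\ell((\theta,v),z)=\tfrac12\theta^2+F(\theta,v)-zv^1,\qquad z\sim\mathrm{Unif}\{\pm\varsigma\}.
$$
For small $\varepsilon$ this is an instance with $d_{\rm eff}=\varsigma^2$. Take $x_0=(1,0)$ and $P_s=\operatorname{diag}(1,G_p(\sigma_s))$.

While $|v_s|\le R$, the first coordinate equals $\theta_s$, and $v_s$ obeys the recursion of $\zeta_s$ with the last term multiplied by $z_{i_s}$. For small enough $\varsigma$, this remains true for all $s\le t$ and all samples. Writing $\hat z$ for the sample mean, we get $\mathbb E[v_t\mid S]=\hat z\zeta_t$. Hence $\operatorname{gen}(x_t)=\mathbb E[\hat zv^1_t]=\varsigma^2a_t/n$. Unrolling the inequality for $a_s$ and letting $q\uparrow k$ proves the bound.

If $\lambda_k\ge0$, the sum in the bound is at least $\sum_{s<t}\eta_s$. If $\lambda_k<0$, it equals $(1-\prod_{j<t}(1+\lambda_k\eta_j))/|\lambda_k|$, which tends to $1/|\lambda_k|$. In that case $\bar p^2>k^2$ and
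$$
|\lambda_k|=\frac{\bar p\bar k\,(1-p^2-k^2)}{\bar p\bar k+pk}\le(\bar k-p)(\bar k+p)\le2r.\qquad\blacksquare
$$

## Appendix D. Proofs for Theorem 6 and Corollary 7

Since $p^2+k^2>1$, we can fix $q<k$ with $p^2+q^2>1$. Put
$$
\lambda=\lambda_q>0,\qquad\gamma=\sqrt{1+p^2}/\bar p,\qquad \underline\mu=(1-p)(1-q)/2 .
$$
In this appendix, $C$ and the constants in $O(\cdot)$ depend **only on $p$ and $k$**. We choose the parameters in the following order, each sufficiently small (or, for $C_*$, large) given the earlier ones:

1. $\varepsilon$, and then any $h\le\varepsilon^5$;
2. the sensor $\Psi$ defined below;
3. the radius $R'$ of Lemma 9 and a tolerance $\xi\le1$;
4. $\eta_*$, and then $C_*$.

In particular, we assume $\eta\le\min\{1/8,\ (1-p)^2,\ \varepsilon^2h\}$. Then $h\le\eta L\le2h$ and $1/L\le\varepsilon^2$.

### D.1 The instance

Let $N=n^3$ and let $z$ be uniform on $\{1,\dots,N\}$. The parameter is $x=(u,v,\theta)$. It consists of a sensor $u=(u^1,\dots,u^J)\in(\mathbb R^N)^J$, an amplifier $v\in(\mathbb R^D)^2$ and a timer $\theta\in\mathbb R$. We take
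$$
P^\sigma=\operatorname{diag}\big((1+\sigma p)I,\ G_p(\sigma),\ 1\big),\qquad x_0=(0,0,1).
$$
Both matrices satisfy (2).

**Sensor.** The functions $\tau\mapsto e^{-\mu\tau}$, $\mu\in[1-q,1+q]$, span a dense subspace of $L^1(0,\infty)$. Indeed, if a bounded function annihilates them, its Laplace transform vanishes on an interval. By analyticity the transform vanishes identically, so the function is zero. Density follows from the Hahn–Banach theorem.

With $h'=2(1-p)\varepsilon^2h$, we can therefore choose $J$, coefficients $c_j$ and rates $\mu_j\in[1-q,1+q]$ such that
$$
\int_0^\infty\Big|\sum_{j=1}^Jc_je^{-\mu_j\tau}-\frac{\mathbf 1\{\tau\le h'\}}{h'}\Big|\,d\tau\le\frac p8. \tag{4}
$$
Let $B=J(4/\underline\mu+1)$ and define
$$
\Lambda(u)=2\sum_jc_j|u^j|^2,\qquad\Psi(u)=\Big[1-2\omega\Big(\frac32+\frac{\Lambda(u)-1}{p}\Big)\Big]\,\omega\big(|u|^2/B\big).
$$
For $\sigma=\pm1$,
$$
\Psi(u)=\sigma\quad\text{whenever}\quad|\Lambda(u)-(1+\sigma p)|\le p/2\ \text{ and }\ |u|^2\le B. \tag{5}
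$$
Also $\Psi(u)=\psi(|u^1|^2,\dots,|u^J|^2)$ for a smooth $\psi$ with bounded support in $[0,\infty)^J$. The gradient and Hessian of $\Psi$ are thus bounded independently of $N$ and $\eta$. Let $F$, $\chi$ and $R$ be given by Lemma 9, and put
$$
W^\circ=R/(2+2\gamma),\qquad a^\circ=W^\circ/24,\qquad \iota_{\max}=2R'^2\sup_{[0,\infty)^J}|\nabla\psi| .
$$
We take $R'$ small enough that $\iota_{\max}\le(1-q)/2$.

**Code vectors.** Let $A$ range over the nonempty subsets of $\{1,\dots,N\}$ of size at most $m$. There are at most $N^m$ of them. With $D=\lceil16m\log N\rceil$, choose unit vectors $w_A\in\mathbb R^D$ with pairwise inner products at most $1/2$. Normalised random sign vectors achieve this with positive probability, because each pair fails with probability at most $e^{-D/8}\le N^{-2m}$.

**Writing.** Let $\delta=\eta(1-4\eta)^m$ and define the closed convex sets
$$
\mathcal V_A=\big\{x:\ u^1_z\ge\delta\text{ for }z\in A,\quad u^1_z=0\text{ for }z\notin A,\quad v=0,\quad\theta=(1-\eta)^m\big\}.
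$$
Put
$$
\mathrm{Write}_A(x)=\varepsilon\delta\;\omega\big(16\operatorname{dist}(x,\mathcal V_A)^2/\delta^2\big)\,\langle w_A,v^1\rangle .
$$

**Reading.** With $\Pi_A$ the projection orthogonal to $w_A$, put
$$
\mathrm{Read}_A(v^1)=\varepsilon(a^\circ)^2\big[1-\omega\big(2\langle w_A,v^1\rangle/a^\circ\big)\big]\,\omega\big(32|\Pi_Av^1|^2/(a^\circ)^2\big).
$$
This function is nonnegative. It equals $\varepsilon(a^\circ)^2$ at $aw_A$ for every $a\ge a^\circ$.

**The loss** is
$$
\ell(x,z)=\sum_{j=1}^J\Big(\frac{\mu_j}2|u^j|^2-\frac{u^j_z}{\sqrt\eta}\Big)+\frac{\theta^2}2+F(u,v)-\sum_A\mathrm{Write}_A(x)-\sum_{A\ni z}\mathrm{Read}_A(v^1).
$$

**Lemma 10 (Admissibility).** *This is an instance with $2J\le\eta d_{\rm eff}\le2J+1$, and $x_0$ is a warm start.*

*Proof.* The sets $\mathcal V_A$ are at mutual distance at least $\delta$, and $\mathrm{Write}_A$ is supported within $\delta/\sqrt8$ of $\mathcal V_A$. So these supports are disjoint, and $|v^1|\le\delta$ on each of them. The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. By the product rule, $\sum_A\mathrm{Write}_A$ has a $C\varepsilon$-Lipschitz gradient.

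On the support of $\mathrm{Read}_A$ we have $\langle w_A,v^1\rangle\ge a^\circ/2$ and $|\Pi_Av^1|\le a^\circ/4$. The angle between $v^1$ and $w_A$ is then at most $\arctan(1/2)<\pi/6$, so these supports are also disjoint. Moreover,
$$
\|\nabla^2\mathrm{Read}_A\|\le C\varepsilon,\qquad|\nabla\mathrm{Read}_A(v^1)|\le C\varepsilon\min\{a^\circ,|v^1|\}. \tag{6}
$$
Together with Lemma 9, this shows that $x\mapsto\nabla\ell(x,z)-x$ is $(q+C\varepsilon)$-Lipschitz. Assumption 1 follows for small $\varepsilon$.

The part of $-\nabla\ell$ that depends on $z$ has two terms. The first is $g_z=\eta^{-1/2}(e_z,\dots,e_z)$ in the sensor. The second lies in the $v^1$ block and has norm at most $1$. For each $x$, it is nonzero for at most $m$ values of $z$. Assumption 2 therefore holds with
$$
\Sigma=2\,\mathbb E[g_zg_z^\top]+(2m/N)\,I_{v^1},
$$
where $I_{v^1}$ projects on that block. Its trace is $2J/\eta+2mD/N$, and $2mD/N\le1$ for large $n$.

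Finally, $\nabla f$ vanishes at $u^j=\mathbf 1/(\mu_j\sqrt\eta N)$, $v=0$, $\theta=0$. Hence
$$
|x_0-x^*|^2=1+\sum_j(\mu_j^2\eta N)^{-1}\le2\le\eta d_{\rm eff}.\qquad\blacksquare
$$

### D.2 The trajectory and the invariant cone

Write $Z_t=z_{i_t}$, $\pi_t=1+\sigma_tp$ and $\phi_t=\Psi(u_t)\chi(v_t)$. Let $A_\star=\{Z_0,\dots,Z_{m-1}\}$, and define the cone $\mathcal K=\{(a,b):a>0,\ |b|\le\gamma a\}$.

**Lemma 11 (Reduced dynamics).** *The following hold for every sample and every sequence of indices and signs.*

*(a) $\theta_t=(1-\eta)^t$.*

*(b) For some scalars with $|\iota_t^j|\le\iota_{\max}$,*
$$
u^j_{t+1}=\big(1-\eta\pi_t(\mu_j+\iota_t^j)\big)u^j_t+\sqrt\eta\,\pi_te_{Z_t}.
$$
*The multiplier lies in $[1-4\eta,\,1-\underline\mu\eta]$. In particular, $u^j_t$ is nonnegative and supported on values that occur in $S$.*

*(c) For $t\le m$, $v_t=0$. For $t>m$, $v_t=(a_tw_{A_\star},b_tw_{A_\star})$ with $\zeta_t=(a_t,b_t)\in\mathcal K$, where $a_{m+1}=\varepsilon\eta\delta\bar p^2$ and*
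$$
\zeta_{t+1}=\zeta_t-\eta M(\sigma_t,\phi_t)\zeta_t+O(\eta\varepsilon a_t). \tag{7}
$$

*Proof.* We argue by induction on $t$. For $t\ne m$ we have $|\theta_t-(1-\eta)^m|\ge\eta(1-\eta)^m\ge\delta$. So all Write terms vanish near $x_t$.

At $t=m$, the vector $u^1_m$ has support $A_\star$, and its nonzero entries are at least $\sqrt\eta(1-p)(1-4\eta)^m\ge\delta$. Thus $x_m\in\mathcal V_{A_\star}$. Near $x_m$, the Write terms sum to $\varepsilon\delta\langle w_{A_\star},v^1\rangle$.

The Write terms therefore never act on $u$ or $\theta$. This gives (a) and, by Lemma 9, (b). The $v$-gradients of all other terms vanish at $v=0$. Hence $v_t=0$ for $t\le m$, and
$$
\zeta_{m+1}=\varepsilon\eta\delta\,(\bar p^2,\ \sigma_mp\bar p)\in\mathcal K .
$$

For $t>m$, only $\mathrm{Read}_{A_\star}$ can be active at $a_tw_{A_\star}$, and its gradient there is parallel to $w_{A_\star}$. Lemma 9 and (6) give the form of $v_{t+1}$ and (7), since $|\zeta_t|\le(1+\gamma)a_t$.

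It remains to show that $\zeta_{t+1}\in\mathcal K$. Let $\zeta^\pm=(1,\pm\gamma)$ and $l_\pm(a,b)=\gamma a\mp b$. Then $l_\pm(\zeta^\pm)=0$ and $l_\pm(\zeta^\mp)=2\gamma$. For $M=M(\sigma,\phi)$, formula (3) gives
$$
-l_\pm(M\zeta^\pm)=\gamma(M_{22}-M_{11})\pm(M_{21}-\gamma^2M_{12})=\frac{2(p^2+q^2)}{\bar p}\Big(\sqrt{1+p^2}\mp\sigma p\Big)\ge\frac12 .
$$
The sensor value $\phi$ has cancelled. Write $\zeta_t=\tau_+\zeta^++\tau_-\zeta^-$, with $\tau_\pm\ge0$ and $\tau_++\tau_-=a_t$. For small $\varepsilon$ and $\eta$,
$$
l_\pm(\zeta_{t+1})\ge\tfrac12\eta\tau_\pm+(2\gamma-C\eta)\tau_\mp-C\eta\varepsilon a_t\ge\tfrac14\eta a_t>0 .
$$
Hence $\zeta_{t+1}\in\mathcal K$. $\blacksquare$

### D.3 The sensor is usually correct

For the analysis, extend the i.i.d. indices and the block signs to negative times. The law of $(Z_t,\sigma_t)_{t\in\mathbb Z}$ is then invariant under shifts by $2L$. With sums over all integers below $t$, define
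$$
\Xi_t=4\eta\sum_{s\ne s'}(1-\underline\mu\eta)^{2t-2-s-s'}\mathbf 1\{Z_s=Z_{s'}\},\qquad\Theta_t=\frac\eta\varepsilon\sum_{s}\Big(1-\frac\eta\varepsilon\Big)^{t-1-s}\sigma_s .
$$
The first quantity measures recent repetitions of examples. The second is a moving average of the signs, with $|\Theta_t|\le1$. Call step $t$ *regular* if
$$
t\bmod L\ge\varepsilon^2L,\qquad\Xi_t\le\xi,\qquad|\Theta_t|\le\varepsilon .
$$

**Lemma 12 (Sensor).** *At every regular step $t\ge0$, $\Psi(u_t)=\sigma_t$.*

*Proof.* By Lemma 11(b), $u_t^j$ is a combination of $e_{Z_0},\dots,e_{Z_{t-1}}$ in which the $s$-th weight lies in $[0,\,2\sqrt\eta(1-\underline\mu\eta)^{t-1-s}]$. Let $y_t^j$ be the sum of the squared weights. Then
$$
0\le|u_t^j|^2-y_t^j\le\Xi_t,\qquad y_t^j\le4/\underline\mu,\qquad y^j_{t+1}=\big(1-\eta\pi_t(\mu_j+\iota^j_t)\big)^2y_t^j+\eta\pi_t^2 .
$$
In particular, $|u_t|^2\le B$ at a regular step.

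Put $T_t=2\eta\sum_{0\le s<t}\pi_s$. Let $\pi(\cdot)$ equal $\pi_s$ on $[T_s,T_{s+1})$ and vanish on the negative axis. The quantity $Y_t^j=\int_0^\infty e^{-\mu_j\tau}\pi(T_t-\tau)\,d\tau$ satisfies $Y^j_0=0$ and
$$
Y^j_{t+1}=e^{-2\eta\pi_t\mu_j}Y_t^j+2\eta\pi_t^2+O(\eta^2).
$$
The sequence $2y_t^j$ satisfies the same recursion with error $O(\eta^2+\eta\iota_{\max})$. Summing a geometric series gives $|2y_t^j-Y_t^j|\le C(\eta+\iota_{\max})$.

At a regular step, the current block has already lasted at least $\varepsilon^2L$ steps. So $\pi(\cdot)=\pi_t$ on $[T_t-h',T_t)$. By (4) and $|\pi|\le2$,
$$
|\Lambda(u_t)-\pi_t|\le\frac p4+\big(C(\eta+\iota_{\max})+2\xi\big)\sum_j|c_j|\le\frac p2
$$
for small $R'$, $\xi$ and $\eta_*$. Now apply (5). $\blacksquare$

**Lemma 13 (Few irregular steps in every window).** *Let $E_t$ be the event that, for every $K\ge0$, at most $\varepsilon(K+2L)$ of the steps $t-K,\dots,t-1$ are irregular. Then $\mathbb P(E_t)\ge1-5\varepsilon$ for every $t$.*

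*Proof.* For $s\ne s'$, $\mathbb P(Z_s=Z_{s'})\le1/n+1/N\le2/n$. Hence $\mathbb E\Xi_s\le8/(\underline\mu^2\eta n)$. For large $C_*$, Markov's inequality gives $\mathbb P(\Xi_s>\xi)\le\varepsilon^2$.

For independent block signs, $\Theta_s$ is a combination of fair signs whose nonnegative weights sum to one and are each at most $\eta L/\varepsilon$. So $\mathbb E\Theta_s^2\le\eta L/\varepsilon\le2\varepsilon^4$. For alternating signs, every sum of consecutive signs is at most $L$ in absolute value. Summation by parts then gives $|\Theta_s|\le\eta L/\varepsilon\le\varepsilon$. In both cases $\mathbb P(|\Theta_s|>\varepsilon)\le2\varepsilon^2$.

The first regularity condition fails for at most a fraction $\varepsilon^2+1/L\le2\varepsilon^2$ of each period.

Let $X_l$ be the fraction of irregular steps in $[t-2L(l+1),\,t-2Ll)$. The sequence $(X_l)_{l\ge0}$ is stationary and nonnegative, with $\mathbb EX_0\le5\varepsilon^2$. For any such sequence, the maximal ergodic inequality (Wiener, 1939) states that
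$$
\mathbb P\Big(\sup_{j\ge1}\frac1j\sum_{l<j}X_l>\varepsilon\Big)\le\frac{\mathbb EX_0}{\varepsilon}.
$$
Covering the last $K$ steps by $\lceil K/(2L)\rceil$ of these intervals finishes the proof. $\blacksquare$

### D.4 The memory grows and persists

**Lemma 14 (Amplifier).** *If $t\ge t_0$, then $a_t\ge2a^\circ$ on $E_t$.*

*Proof.* For $s>m$, define $W_s=a_s+\varepsilon\nu\Theta_sb_s$. Since $\zeta_s\in\mathcal K$ and $\varepsilon$ is small, $a_s/2\le W_s\le2a_s$. We have $\varepsilon(\Theta_{s+1}-\Theta_s)=\eta(\sigma_s-\Theta_s)$ and, by (7), $|\zeta_{s+1}-\zeta_s|\le C\eta a_s$. Hence
$$
W_{s+1}-W_s=(a_{s+1}-a_s)+\eta\nu(\sigma_s-\Theta_s)b_s+O(\eta\varepsilon a_s). \tag{8}
$$
In particular, $W_{s+1}\ge e^{-C\eta}W_s\ge W_s/2$ at every step.

Suppose that $s$ is regular and $W_s\le W^\circ$. Then $|v_s|\le R$, so $\phi_s=\sigma_s$ by Lemma 12. By (7),
$$
a_{s+1}-a_s=\eta(\lambda a_s-\sigma_s\nu b_s)+O(\eta\varepsilon a_s).
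$$
The terms containing $\sigma_s$ cancel in (8). Since $|\Theta_s|\le\varepsilon$, we get $W_{s+1}-W_s\ge\eta(\lambda-C\varepsilon)a_s\ge\eta\lambda W_s/4$. Thus $W_{s+1}\ge e^{\eta\lambda/8}W_s$.

Consequently, on $E_t$, if $t-K>m$ and $W_s\le W^\circ$ for all $t-K\le s<t$, then
$$
\log\frac{W_t}{W_{t-K}}\ge\frac{\eta\lambda K}8-C\eta\varepsilon(K+2L)\ge\frac{\eta\lambda K}{16}-1. \tag{9}
$$

By Lemma 11(c), $W_{m+1}\ge\frac12\varepsilon\bar p^2\eta^2e^{-8\eta m}$. If $W_s\le W^\circ$ held for all $m<s\le t$, then (9) with $K=t-m-1$ would give $W_t>W^\circ$, provided $C_*$ is large. This is a contradiction.

So there is a last $s\le t$ with $W_s>W^\circ$. If $s<t$, then $W_{s+1}\ge W^\circ/2$, and (9) with $K=t-s-1$ gives $W_t\ge W^\circ/(2e)$. This bound also holds if $s=t$. Therefore $a_t\ge W_t/2\ge W^\circ/12=2a^\circ$. $\blacksquare$

### D.5 Proof of Theorem 6

Let $\hat x=\sum_t\vartheta_tx_t$ be a deterministic convex combination of iterates with $t\ge t_0$. A single iterate is a special case. By Lemma 11, its sensor is nonnegative and supported on values in $S$, and $\hat v^1=\hat aw_{A_\star}$ with $\hat a>0$.

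Let $E$ be the event $\sum_t\vartheta_t\mathbf 1_{E_t}\ge1/2$. Lemma 13 and Markov's inequality give $\mathbb P(E^c)\le10\varepsilon\le1/8$. On $E$, Lemma 14 gives $\hat a\ge a^\circ$. Counting repeated draws,
$$
\mathbb E|A_\star|\ge m-\binom m2\Big(\frac1n+\frac1N\Big)\ge\frac m4,\qquad\text{so}\qquad\mathbb E\big[|A_\star|\mathbf 1_E\big]\ge\frac m8. \tag{10}
$$

**Generalisation error.** Let $\mathrm Q_S$ be the empirical distribution. The terms of $\ell$ that do not depend on $z$ cancel, leaving
$$
f(\hat x)-f_S(\hat x)=\sum_{z=1}^N\Big(\mathrm Q_S(z)-\frac1N\Big)\Big[\frac1{\sqrt\eta}\sum_j\hat u^j_z+\mathbf 1\{z\in A_\star\}\,\mathrm{Read}_{A_\star}(\hat aw_{A_\star})\Big].
$$
The square bracket is nonnegative and vanishes unless $z$ occurs in $S$. For such $z$, $\mathrm Q_S(z)-1/N\ge1/(2n)$. Hence, on every realisation,
$$
f(\hat x)-f_S(\hat x)\ge\frac{\varepsilon(a^\circ)^2}{2n}\,|A_\star|\,\mathbf 1_E .
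$$
By (10), $\operatorname{gen}(\hat x)\ge\varepsilon(a^\circ)^2m/(16n)$.

**Parameter stability.** At least $|A_\star|$ distinct indices occur among $i_0,\dots,i_{m-1}$. Let $i$ be one of them. With conditional probability at least $1/2$, the replacement $z'$ lies outside $A_\star$. The perturbed run then records a set $A'\ne A_\star$, and by Lemma 11 its $v^1$ block is $a'w_{A'}$ with $a'>0$. Therefore
$$
|\hat x-\hat x^{(i)}|^2\ge\hat a^2-\hat aa'+a'^2\ge\tfrac34\hat a^2 .
$$
By (10), $\varepsilon^2_{\rm pstab}(\hat x)\ge3(a^\circ)^2m/(64n)$.

The numbers $\varepsilon$, $a^\circ$ and $J$ depend only on $(p,k,h)$, and $\eta d_{\rm eff}\le2J+1$. Both lower bounds follow. The dimension is $JN+2D+1\le C_*n^3$. $\blacksquare$

### D.6 Proof of Corollary 7

The upper bounds are Propositions 4 and 5.

For the lower bounds, first take $\ell(x,z)=x^2/2-zx$ with $z$ uniform on $\{\pm1\}$, $P_t=1$ and $x_0=0$. Then $d_{\rm eff}=1$ and
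$$
\operatorname{gen}(x_t)=\frac{1-(1-\eta)^t}{n}\ge\frac1{2n}.
$$
This settles the aligned case, and also the misaligned case when $\eta n<C_*$.

In the remaining case, fix an admissible $h$ and assume without loss of generality that $C_*\ge1$. For $t\ge4C_*\eta^{-1}\log(1/\eta)$, put $m=\min\{n,\lfloor t/(2C_*)\rfloor\}$. Then $t\ge t_0$ and $m\ge\min\{t,n\}/(4C_*)$. Theorem 6 gives
$$
\mathcal G(n,\eta,t)\ge\frac{c_*}{4C_*}\cdot\frac{\eta\min\{t,n\}}{n}.
$$
Together with $\mathcal G(n,\eta,t)\ge1/(2n)$, this completes the proof. $\blacksquare$
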